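\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}

\newcommand{\R}[1]{\boldsymbol{#1}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{{\intercal}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\convd}{\stackrel{d}{\to}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\fhat}{\R{\hat f}}
\newcommand{\bh}{\R{\hat\beta}}
\newcommand{\thh}{\R{\hat\theta}}
\newcommand{\muh}{\R{\hat\mu}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A short proof of asymptotic normality for estimates of\\
densities and of derivatives of log densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
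\maketitle

\begin{abstract}
We give a short proof that the density estimator of Pinkse and Schurter is
asymptotically normal with the bias and variance that they derived. The proof
covers polynomials of every degree and points in the interior, near the
boundary, and on it. The estimator is a fixed smooth function of local sample
moments, and this function makes no error when it is given the moments of a
log--polynomial. A single linearization therefore yields the limit theorem for
the density together with the one for the derivatives of its logarithm. The
higher order expansions and Bell polynomials of the original argument are not
needed, and its bandwidth condition $nh^3\to\infty$ is relaxed to
$nh\to\infty$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We give a short proof of the main theorem of \citet{ps2020}, henceforth PS,
which states that their nonnegative density estimator is asymptotically normal
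and identifies its asymptotic bias and variance.\footnote{Numbering and
comparisons refer to the arXiv version. The article later appeared in
\emph{Econometric Theory}; we have not examined the appendix of that version.}
The same argument proves their other theorem, which concerns the derivatives of
the log--density. It uses integration by parts, Taylor's theorem, the central
limit theorem, and the delta method.

The data $\R x_1,\dots,\R x_n$ are independent draws from a density $f$ that is
positive on its support $[0,\mathscr U)$, with $\mathscr U\le\infty$. PS
approximate $L=\log f$ by a polynomial of degree $S$ within a bandwidth $h$ of a
point $x$. They estimate the nonconstant coefficients from a linear system and
then divide a kernel density estimate by an integral of the exponentiated
polynomial. The difficulty lies in the bias. Near the boundary the numerator and
the denominator typically both have a bias of order $h$, yet the asymptotic bias
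of their ratio is of order $h^{S+1}$. PS show this by first developing the limit
theory for the coefficients, then expanding numerator and denominator to order
$S+1$ in Bell polynomials, and finally subtracting the two expansions.

Our proof never generates the terms that cancel. After rescaling, all of the
estimates are given by one smooth function $T$ of a vector of local sample
moments, and $T$ does not depend on $n$ or $f$. If $T$ is instead applied to the
moments of the exponentiated Taylor polynomial of $L$, then it returns the true
values \emph{exactly}. The estimation error is thus the difference between the
values of $T$ at two points that are only $O_p\{h^{S+1}+(nh)^{-1/2}\}$ apart.
One derivative of $T$ is then enough, however large $S$ may be.

The ingredients have precedents. The estimator, the integration by parts behind
it, and the limit formulas are due to PS. The exactness property is a local form
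of Fisher consistency. Measuring bias by the gap between $f$ and a local
parametric approximant is central to the work of \citet{hj1996} and
\citet{loader1996} on local likelihood, and \citet{dovgal2016} compares Loader's
estimator with its population version and with the rescaled Taylor coefficients
of $L$, much as we do. \citet{szd2018} study several density estimators through
rescaled local sample moments. They also propose a local score matching
estimator that is related to the first step of PS, but do not develop its limit
theory for general kernels. In parametric models, \citet{ebner2023} treat
estimators obtained from integration by parts as smooth functions of sample
moments. The delta method with a moving center is textbook material
\citep[section 3.4]{vdv1998}. Our contribution is to apply it to both steps of
the PS estimator at once, at a center where there is no error to expand.

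\section{Estimator}
\label{sec:estimator}

Fix $S\ge1$, let $h\to0$ as $n\to\infty$, and put $z=\min(x/h,1)$. As in PS,
either $x\in[0,\mathscr U)$ is fixed or $x=zh$ for a fixed $z\in[0,1]$. In both
cases $z$ is constant for large $n$ and $x$ has a limit $x_0$, namely $x$ itself
or zero. Write $\beta_s=L^{(s)}(x)$ and $\beta=(\beta_1,\dots,\beta_S)^\tr$,
where derivatives at zero are one--sided. The limit formulas involve
\[
 f_0=f(x_0)>0,\qquad \gamma=L^{(S+1)}(x_0).
\]
These are $f(x)$ and $\beta_{S+1}$ if $x$ is fixed, and their limits if $x=zh$.
Integrals without limits are taken over $t\in[-z,1]$.

The estimator has two inputs, which vanish outside $[-z,1]$ and may depend on
$z$ but not otherwise on $n$. The first is a kernel $m\ge0$ with $\int m=1$. The
second is an absolutely continuous function $g$ with values in $\Reals^S$ and
$g(-z)=g(1)=0$. Let
\[
 p_s(t)=\frac{t^s}{s!},\qquad p=(p_1,\dots,p_S)^\tr,\qquad
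 \Lambda=\operatorname{diag}(1,h,\dots,h^{S-1}),\qquad
 \R t_i=\frac{\R x_i-x}{h}.
\]
In terms of $\thh=h\Lambda\bh$, equations (2) and (3) of PS define $\bh$ and
$\fhat(x)$ by
\begin{equation}\label{eq:estimator}
 \sum_{i=1}^n\bigl\{g'(\R t_i)+g(\R t_i)\,p'(\R t_i)^\tr\thh\bigr\}=0,
 \qquad
 \fhat(x)=\frac{(nh)^{-1}\sum_{i=1}^n m(\R t_i)}{\int m\exp(p^\tr\thh)}.
\end{equation}
If the linear system is singular then $\bh$ can be given any value; we will see
that this event has vanishing probability.

Throughout, $m$ and $g'$ are square integrable and the matrix
\[
 \Omega=-\int g\,(p')^\tr=\int g'p^\tr
\]
is invertible. These conditions are implicit in PS, since they are needed for
the constants in the theorems to be defined.\footnote{PS take $g$ to be
differentiable. A differentiable function with an integrable derivative is
absolutely continuous, so their case is included.} They are easy to verify for
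the leading choice of $g$.

\begin{ex}\label{ex:default}
Let $g_j(t)=(t+z)^j(1-t)$ on $[-z,1]$ for $j=1,\dots,S$, and suppose that
$\Omega a=0$. The polynomial $r=a^\tr p'$ has degree less than $S$, so
$(t+z)(1-t)r(t)$ is a linear combination of the $g_j$. Since $\int g_jr=0$ for
all $j$, we get $\int(t+z)(1-t)r^2(t)\dif t=0$ and hence $a=0$. Thus $\Omega$ is
invertible for all $S$ and $z$. \qed
\end{ex}

\section{Limit results}
\label{sec:limits}

\subsection{Derivatives of $L$}

Let $\tilde\beta$ be the population version of $\bh$, i.e.\
$\tilde\theta=h\Lambda\tilde\beta$ solves the linear system in
\eqref{eq:estimator} with its coefficients replaced by their
expectations.\footnote{PS condition these expectations on
$x-zh\le\R x_i\le x+h$. The probability of that event cancels, so the two
definitions agree.} Define
\[
 b=-\Omega^{-1}\int g\,p_S=\Omega^{-1}\int g'p_{S+1},
 \qquad
 V=\int g'(g')^\tr.
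\]
The matrix $V$ is invertible, because $a^\tr g'=0$ almost everywhere implies
$a^\tr\Omega=0$. The following is theorem 1 of PS, with $nh\to\infty$ in place
of their $nh^3\to\infty$.

\begin{thm}\label{thm:beta}
Suppose that $L$ has $S+1$ continuous derivatives near $x_0$, that $h\to0$, and
that $nh\to\infty$. Then
\[
 \Lambda(\tilde\beta-\beta)=h^S\gamma b+o(h^S),
 \qquad
 \sqrt{nh^3}\,\Lambda(\bh-\tilde\beta)\convd
 N\bigl(0,\ (\Omega^\tr V^{-1}\Omega)^{-1}/f_0\bigr).
\]
\end{thm}

\subsection{Density}

Let $c=\int mp$ and $\omega=m-c^\tr\Omega^{-1}g'$. The main result is theorem 2
of PS.

\begin{thm}\label{thm:f}
Suppose that $L$ has $S+1$ continuous derivatives near $x_0$, that
$nh\to\infty$, and that $nh^{2S+3}\to\Xi_f^2$ for some $0\le\Xi_f<\infty$. Then
$\sqrt{nh}\,\{\fhat(x)-f(x)\}\convd N(\sB,\sV)$, where
\[
 \sB=f_0\gamma\,\Xi_f\int\omega p_{S+1}
    =f_0\gamma\,\Xi_f\Bigl(\int mp_{S+1}-c^\tr b\Bigr),
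 \qquad
 \sV=f_0\int\omega^2.
\]
\end{thm}

PS leave the condition $nh\to\infty$ unstated. It is automatic if $\Xi_f>0$, and
the conclusion is false without it. Indeed, the window $[x-zh,x+h]$ has
probability $O(h)$, so along a subsequence on which $nh$ is bounded it is empty
with probability bounded away from zero. Since $\fhat(x)=0$ on that event, the
normalized error has an atom whose mass does not vanish. This rules out a
continuous limit distribution, whereas $\sV>0$ because $\int\omega=1$.

\begin{ex}
Take $S=1$, $x=z=0$, $g(t)=t(1-t)$, and $m(t)=3(1-t^2)/2$. Then $\Omega=-1/6$,
$c=3/8$, and $\omega(t)=3(1-t^2)/2+9(1-2t)/4$. Hence
$\sB=-7f_0\gamma\,\Xi_f/80$ and $\sV=321f_0/80\approx4.01f_0$, in agreement with
example 9 of PS. \qed
\end{ex}

\section{Comparison of proofs}
\label{sec:comparison}

PS use twelve lemmas, five for the derivatives and a further seven for the
density. Appendix~\ref{app:proofs} uses two: an algebraic identity, and the
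usual bias and limit distribution of a kernel average. Three parts of the
original argument disappear.

The first is the cancellation of lower order bias terms in their lemmas 7--9. PS
center the numerator in \eqref{eq:estimator} at $f(x)$ and the denominator at
one. This leaves terms of orders $h,\dots,h^S$ in each, which they identify
using Fa\`a di Bruno's formula. In effect we multiply both centers by
$\int m\exp(p^\tr h\Lambda\beta)$. That factor absorbs all of these terms and
leaves the ratio equal to $f(x)$, so it never has to be expanded.

The second is the passage from one estimation step to the next. PS carry the
bias and the linear representation of $\bh$ through the denominator and then
through the ratio, with a remainder at each stage (their lemmas 6 and 10--12).
Here there is one linearization. Theorem~\ref{thm:f} is its first coordinate,
theorem~\ref{thm:beta} consists of the others, and neither is used to prove the
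other.

The third is the separate analysis of the random matrix in the linear system.
Because $\int g'=0$, the derivative of $T$ with respect to that matrix is zero
at the limit point.

\section{Conclusion}

The PS estimator is a smooth function of local moments that is exact for
log--polynomials. These two properties reduce both of its limit theorems to the
bias and the limit distribution of an ordinary kernel average. The argument is
the same for every polynomial degree and every distance to the boundary.

\appendix

\section{Proofs}
\label{app:proofs}

The conditions of theorem~\ref{thm:f} imply those of theorem~\ref{thm:beta},
which we maintain below. We take $n$ large enough that $z$ is constant and $L$
has $S+1$ continuous derivatives on $[x-zh,x+h]$.

\subsection{Definitions}

Let $\theta=h\Lambda\beta$ and $q(t)=f(x)\exp\{p(t)^\tr\theta\}$, so that
$\log q$ is the Taylor polynomial of degree $S$ of $t\mapsto L(x+th)$ at zero.
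Collect the functions that are averaged in \eqref{eq:estimator} in
\[
 \phi=\bigl(m,\ g',\ -g\,(p')^\tr\bigr).
\]
This function is square integrable, and we identify its values, which lie in
$\Reals\times\Reals^S\times\Reals^{S\times S}$, with column vectors. Its sample,
population, and Taylor moments are
\[
 \muh=\frac1{nh}\sum_{i=1}^n\phi(\R t_i),\qquad
 \tilde\mu=\Exp\muh=\int\phi(t)f(x+th)\dif t,\qquad
 \mu=\int\phi(t)q(t)\dif t.
\]
Both $f(x+th)$ and $q(t)$ tend to $f_0$ uniformly on $[-z,1]$. Since
$\int g'=0$, it follows that $\tilde\mu$ and $\mu$ tend to
\[
 \mu_0=f_0\int\phi=(f_0,\ 0,\ f_0\Omega).
\]
Finally, for invertible $W$ define
\[
 T(u,v,W)=\Bigl(\frac{u}{D(W^{-1}v)},\ W^{-1}v\Bigr),
 \qquad\text{where }D(\vartheta)=\int m\exp(p^\tr\vartheta)>0.
\]
By \eqref{eq:estimator}, $T(\muh)=(\fhat(x),\thh)$ whenever the left side is
defined. Likewise, for large $n$ the vector $\tilde\theta$ is well defined and
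$T(\tilde\mu)=(\tilde f,\tilde\theta)$ for some number $\tilde f$.

\subsection{Local moments}

\begin{lem}\label{lem:exact}
For large $n$, $T(\mu)=(f(x),\theta)$.
\end{lem}
\begin{proof}
Write $\mu=(u,v,W)$. The matrix $W$ tends to $f_0\Omega$ and so is eventually
invertible. Since $q'=q\,(p')^\tr\theta$ and $g$ vanishes at both endpoints,
$v-W\theta=\int(gq)'=0$. Thus $W^{-1}v=\theta$, and $u=\int mq=f(x)D(\theta)$.
\end{proof}

\begin{lem}\label{lem:moments}
We have
\[
 \frac{\tilde\mu-\mu}{h^{S+1}}\to f_0\gamma\int\phi\,p_{S+1},
 \qquad
 \sqrt{nh}\,(\muh-\tilde\mu)\convd N\Bigl(0,\ f_0\int\phi\phi^\tr\Bigr).
\]
\end{lem}
\begin{proof}
\emph{Bias.} By Taylor's theorem, for some $\xi_t$ between $x$ and $x+th$,
\[
 f(x+th)-q(t)
 =q(t)\Bigl[\exp\bigl\{h^{S+1}L^{(S+1)}(\xi_t)\,p_{S+1}(t)\bigr\}-1\Bigr].
\]
After division by $h^{S+1}$, the right side tends to $f_0\gamma\,p_{S+1}(t)$
uniformly on $[-z,1]$. Integrate against $\phi$.

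\emph{Distribution.} The Lindeberg--Feller theorem
\citep[proposition 2.27]{vdv1998} states that
$\sum_i(\R y_{ni}-\Exp\R y_{ni})\convd N(0,\Sigma)$ if the random vectors
$\R y_{n1},\dots,\R y_{nn}$ are independent, $\sum_i\Var\R y_{ni}\to\Sigma$, and
$\sum_i\Exp\{\|\R y_{ni}\|^2\one(\|\R y_{ni}\|>\epsilon)\}\to0$ for every
$\epsilon>0$. For $\R y_{ni}=\phi(\R t_i)/\sqrt{nh}$ these two sums are
\begin{gather*}
 \int\phi(t)\phi(t)^\tr f(x+th)\dif t-h\tilde\mu\tilde\mu^\tr
 \to f_0\int\phi\phi^\tr,\\
 \int\|\phi(t)\|^2\,\one\bigl(\|\phi(t)\|>\epsilon\sqrt{nh}\bigr)f(x+th)\dif t
 \to0,
\end{gather*}
where both limits hold by dominated convergence.
\end{proof}

\subsection{Estimation of the density and the derivatives}

\begin{proof}[Proof of theorems \ref{thm:beta} and \ref{thm:f}]
Because $p$ is bounded on $[-z,1]$, the function $D$ is smooth, with $D(0)=1$
and gradient $c$ at zero. Hence $T$ is continuously differentiable on a ball
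around $\mu_0$. The differential of $W^{-1}v$ is
$W^{-1}\dot v-W^{-1}\dot WW^{-1}v$, which at $\mu_0$ equals
$\Omega^{-1}\dot v/f_0$. The derivative $J$ of $T$ at $\mu_0$ is therefore
\[
 J(\dot u,\dot v,\dot W)
 =\bigl(\dot u-c^\tr\Omega^{-1}\dot v,\ \Omega^{-1}\dot v/f_0\bigr),
 \qquad\text{so that}\qquad
 \kappa:=J\phi=\bigl(\omega,\ \Omega^{-1}g'/f_0\bigr).
\]
Integrating the derivative of $T$ along the segment from $a_1$ to $a_2$ gives
\begin{equation}\label{eq:linear}
 T(a_2)-T(a_1)=\{J+o(1)\}(a_2-a_1)\qquad\text{as }a_1,a_2\to\mu_0.
\end{equation}

By lemma~\ref{lem:moments}, $\muh\to\mu_0$ in probability, so $\muh$ lies in the
ball with probability tending to one. Apply \eqref{eq:linear} to the pairs
$(\mu,\tilde\mu)$ and $(\tilde\mu,\muh)$. Lemmas~\ref{lem:exact} and
\ref{lem:moments} and Slutsky's theorem yield
\begin{equation}\label{eq:joint}
 \frac1{h^{S+1}}
 \begin{bmatrix}\tilde f-f(x)\\ h\Lambda(\tilde\beta-\beta)\end{bmatrix}
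 \to f_0\gamma\int\kappa\,p_{S+1},
 \qquad
 \sqrt{nh}
 \begin{bmatrix}\fhat(x)-\tilde f\\ h\Lambda(\bh-\tilde\beta)\end{bmatrix}
 \convd N\Bigl(0,\ f_0\int\kappa\kappa^\tr\Bigr).
\end{equation}
In the last $S$ coordinates, the first limit is $\gamma b$ and the variance in
the second is
$\Omega^{-1}V(\Omega^{-1})^\tr/f_0=(\Omega^\tr V^{-1}\Omega)^{-1}/f_0$. This is
theorem~\ref{thm:beta}. If moreover $\sqrt{nh}\,h^{S+1}\to\Xi_f$, then the first
coordinate of \eqref{eq:joint} gives $\sqrt{nh}\,\{\tilde f-f(x)\}\to\sB$ and
$\sqrt{nh}\,\{\fhat(x)-\tilde f\}\convd N(0,\sV)$. Adding the two proves
theorem~\ref{thm:f}.
\end{proof}

\end{document}
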